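# A sharp truncation threshold for the dimension-free rate of the modified PRP algorithm under a non-descent line search on smooth convex functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the non-descent line search of Zhou and Li, the Polak–Ribière–Polyak (PRP) method and its modification by Yuan, Lu and Wang converge globally, although their parameter $\beta_k$ may be negative. We study the cost of negative parameters on convex functions that have an $L$-Lipschitz gradient and a minimizer within unit distance of the initial point. The line search constants are arbitrary but fixed, and $\beta_k$ is truncated from below at $-b$, where $0\le b\le\infty$. (i) If $b=0$, then for every $L$ the error in function value is $O(1/k)$, uniformly in the dimension, and the iterates converge weakly. (ii) If $b>0$, then for every $\theta\in(0,1/2]$ there is an example in Hilbert space, with $L$ depending on $b$ and $\theta$, in which the error is at least a multiple of $k^{-\theta}$ and the iterates tend to infinity. Its step sizes are bounded, and every step is an exact line minimization. (iii) The first $N$ steps of this example also occur on a $C^\infty$ strongly convex function of $N+2$ variables. Consequently, for the untruncated algorithm, the factor $m^{-1/2}$ in the R-linear estimate, where $m$ is the modulus of convexity, cannot be replaced by a smaller power of $1/m$ that is valid for every $L$ and uniform in the dimension.

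**Keywords** PRP method · Non-descent line search · Truncation · Convex minimization · Lower bound

## 1 Introduction

We study the problem

$$\min_{x\in\mathcal H} f(x),\tag{1.1}$$

where $\mathcal H$ is $\Re^n$ or, more generally, a real Hilbert space with inner product $u^Tv$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1.2}$$

The PRP parameter (Polak and Ribière 1969; Polyak 1969) and the modified parameter of Yuan et al. (2021) are

$$\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{*PRP}=\beta_k^{PRP}+\frac{\rho_{k-1}\,g_k^Ts_{k-1}}{\|s_{k-1}\|^2\|g_{k-1}\|^2},\tag{1.3}$$

where $\rho_{k-1}=2(f_{k-1}-f_k)+(g_k+g_{k-1})^Ts_{k-1}$.

The sign of $\beta_k$ has mainly been discussed for nonconvex functions. Powell (1984) constructed such a function on which the PRP method cycles, and Powell (1986) recommended the restriction $\beta_k\ge0$. Gilbert and Nocedal (1992) proved global convergence under this restriction with a suitable line search. Dai et al. (1999) showed by a nonconvex example that the restriction cannot be relaxed in that theory.

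Another approach keeps the negative parameters and changes the line search (Grippo and Lucidi 1997; Dai 2002). In the rule of Zhou and Li (2014), one fixes $\tau,\mu>0$, $\delta,t\in(0,1)$ and positive numbers $\eta_k$ with $\sum_k\eta_k\le\eta<\infty$. With

$$\sigma_k=\min\{\tau,\ \mu\|g_k\|^2/\|d_k\|^2\},\tag{1.4}$$

the step size $\alpha_k$ is the largest $\alpha\in\{\sigma_kt^j:j=0,1,\dots\}$ for which

$$f(x_k+\alpha d_k)\le f_k-\delta\alpha^2\|g_k\|^2+\eta_k\min\{1,\|g_k\|^2\}.\tag{1.5}$$

For $\beta_k^{*PRP}$ with this rule, Yuan et al. (2021) proved that $\|g_k\|\to0$ when the level set is bounded and the gradient is Lipschitz. They also proved an R-linear estimate $\|x_k-x^*\|\le A_3r^k$ when the limit has a positive definite Hessian. These theorems suggest that truncation is no longer needed.

We ask whether they can be strengthened to the guarantees that steepest descent has on convex functions. With bounded backtracking steps, steepest descent converges whenever a minimizer exists (Burachik et al. 1995). For a Lipschitz gradient, its error is $O(1/k)$, with a constant that depends on the initial distance to a minimizer but not on the dimension or the size of the level set.

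The earlier negative results address different questions. The examples of Powell (1984) and Dai et al. (1999) keep the gradient away from zero, which the rule (1.4)–(1.5) prevents. Das Gupta et al. (2023) bound the contraction factor of the PRP method with exact line search on strongly convex functions, and give examples where it does no better than steepest descent. Bolte and Pauwels (2022) give a planar convex function on which steepest descent with exact line search has nonconvergent iterates.

We truncate the parameter at $-b$ and prove the following for convex functions with an $L$-Lipschitz gradient and a minimizer within unit distance of $x_0$. The line search constants are fixed before $L$ is chosen.

- For $b=0$ and every $L\ge1$, the worst-case error after $k$ steps, over all dimensions, has exact order $1/k$.
- For every $b>0$ and $\theta\in(0,1/2]$, this error is at least a multiple of $k^{-\theta}$ once $L$ is large enough. This includes the untruncated algorithms of Zhou and Li (2014) and Yuan et al. (2021).
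- For each fixed $L$, some dimension-free polynomial rate holds. Hence $L$ must grow as $\theta\to0$.

Section 2 proves the upper bounds. Section 3 constructs the examples and applies them to the R-linear estimate.

## 2 Convergence properties

Fix $b\in[0,\infty]$. The case $b=\infty$ below is the algorithm of Yuan et al. (2021) with stopping tolerance zero.

**Algorithm (Modified PRP algorithm truncated at $-b$)**

**Step 1** Choose $x_0$, and set $d_0=-g_0$ and $k=0$.

**Step 2** If $g_k=0$, stop.

**Step 3** Find $\alpha_k$ from (1.4)–(1.5), and set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4** Set $\beta_{k+1}=\max\{\beta_{k+1}^{*PRP},-b\}$ and $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$.

**Step 5** Increase $k$ by one and return to Step 2.

A run that stops is continued as a constant sequence with $d_k=0$ and $\beta_k=0$. All results and proofs remain valid with $\beta^{PRP}$ in place of $\beta^{*PRP}$.

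**Assumption A** The function $f$ is convex, its gradient is Lipschitz with constant $L\ge1$, and it has a minimizer $x^*$ with $\|x_0-x^*\|\le1$.

Put $G_k=\|g_k\|^2$, $\Delta_k=f_k-f(x^*)$, $R_k=\|x_k-x^*\|$ and $S=\sqrt{\tau\mu}$. We use the standard inequalities $\Delta_k\le\|g_k\|R_k$ and $G_k\le2L\Delta_k\le L^2R_k^2$. All constants in this section, including the generic positive constants $C$ and $c$, depend only on $L$ and the line search data.

**Remark** We have

$$\rho_{k-1}=\int_0^1\bigl(g_k+g_{k-1}-2\nabla f(x_{k-1}+\xi s_{k-1})\bigr)^Ts_{k-1}\,d\xi,$$

so $|\rho_{k-1}|\le L\|s_{k-1}\|^2$. Truncation does not increase absolute values, and therefore

$$|\beta_k|\le 2L\|g_k\|\|s_{k-1}\|/\|g_{k-1}\|^2.\tag{2.1}$$

This is the only property of the formula (1.3) needed for the upper bounds.

The first lemma uses the two-step argument behind Theorem 2.2 of Yuan et al. (2021).

**Lemma 2.1** *Let Assumption A hold. Then*

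$$\|s_k\|\le S\|g_k\|,\qquad \|\beta_kd_{k-1}\|\le2L\mu\|g_k\|.\tag{2.2}$$

*There are constants $\gamma>0$, $A\ge4$ and $k_0$ such that, for $k_0\le k\le n$,*

$$f_k-f_{k+2}\ge\gamma(G_k+G_{k+1}),\tag{2.3}$$

$$\gamma\sum_{j=k}^{n-1}G_j\le f_k-f_n+2\gamma G_k,\tag{2.4}$$

$$\sum_{j=k}^{n-1}G_j\le A(n-k)G_k.\tag{2.5}$$

*Proof* The inequalities $\alpha_k\le\tau$ and $\alpha_k\|d_k\|^2\le\mu G_k$, together with (2.1), give (2.2). Hence $\|d_k\|\le\lambda\|g_k\|$ with $\lambda=1+2L\mu$, and $\|g_{k+1}\|\le(1+LS)\|g_k\|$.

*Case i* If $\alpha_k\ge1/(4L\lambda^2)$, then $G_k+G_{k+1}\le C\alpha_k^2G_k$.

*Case ii* Otherwise $\|y_k\|\le\|g_k\|/4$, and (2.1) gives $\|d_{k+1}+g_{k+1}\|\le\|g_{k+1}\|/2$. Thus

$$f(x_{k+1}+\alpha d_{k+1})\le f_{k+1}-\tfrac12\alpha G_{k+1}+\tfrac98L\alpha^2G_{k+1}.$$

It follows that $\alpha_{k+1}\ge\min\{\tau,4\mu/9,4t/(9L+8\delta)\}$, so $G_k+G_{k+1}\le C\alpha_{k+1}^2G_{k+1}$.

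In both cases, for a suitable $\gamma>0$,

$$\delta(\alpha_k^2G_k+\alpha_{k+1}^2G_{k+1})\ge2\gamma(G_k+G_{k+1}).$$

Choose $k_0$ so that $\eta_k\le\gamma$ for $k\ge k_0$. Then (1.5) gives (2.3), and also $f_k-f_{k+1}\ge-\gamma G_k$. Summing over pairs of steps, with the first step taken separately if $n-k$ is odd, proves (2.4).

Finally, convexity gives

$$f_k-f_n\le S\sum_{j=k}^{n-1}\|g_k\|\|g_j\|\le\frac\gamma2\sum_{j=k}^{n-1}G_j+\frac{S^2}{2\gamma}(n-k)G_k.$$

Substitution in (2.4) proves (2.5) with $A=4+S^2/\gamma^2$. □

We also record that (2.2) and (1.5) imply, for every $k$,

$$R_{k+1}\le(1+LS)R_k,\qquad \Delta_{k+1}\le(1+2L\eta)\Delta_k.\tag{2.6}$$

**Theorem 2.1** *Let Assumption A hold. There is a constant $\vartheta>0$ such that $\Delta_k\le C(k+1)^{-\vartheta}$ for every $b\in[0,\infty]$.*

*Proof* Let $k\ge k_0$ and $\Delta_k>0$. Put $q=\gamma/(2S)$ and $\xi=\|x_{k+2}-x_k\|/R_k$. By (2.3) and (2.2),

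$$\Delta_k-\Delta_{k+2}\ge\tfrac\gamma2\|g_k\|(\|g_k\|+\|g_{k+1}\|)\ge q\xi\Delta_k.$$

Thus $\Delta_{k+2}\le e^{-q\xi}\Delta_k$, while $R_{k+2}\le e^{\xi}R_k$. So $\Delta_kR_k^q$ is nonincreasing along $k=k_0,k_0+2,\dots$, and by (2.6) it is at most $C$. Along this subsequence,

$$\Delta_k-\Delta_{k+2}\ge\gamma\Delta_k^2/R_k^2\ge c\Delta_k^{2+2/q}.$$

Hence $\Delta_k^{-(1+2/q)}$ increases by at least a constant every two steps, until a minimizer is reached. With (2.6), this proves the claim for $\vartheta=q/(q+2)$. □

We now turn to nonnegative parameters. For any minimizer $z$, define

$$V_k=\tfrac12\log(1+\|x_k-z\|^2).$$

Then $V_{k+1}-V_k\le\|s_k\|$. The next lemma shows that a stretch of small gradients, however long, cannot increase $V_k$ by much.

**Lemma 2.2** *Let Assumption A hold, let all $\beta_j$ be nonnegative, and put $B=2\gamma+2L\mu S$. Suppose that $k_0\le k<n$, that $0<Bh\le\Delta/4$, and that $G_j\le h$ and $\Delta_j\ge\Delta$ for $k\le j<n$. Then*

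$$V_n-V_k\le\frac{4Bh}{\Delta}+S\sqrt h+S^2\sum_{j=k}^{n-1}G_j.\tag{2.7}$$

*Proof* Put $\phi_j(w)=d_j^T(w-x_j)$. Then

$$\|x_{j+1}-w\|^2=\|x_j-w\|^2-2\alpha_j\phi_j(w)+\|s_j\|^2,\tag{2.8}$$

$$\phi_j(w)=\beta_j\phi_{j-1}(w)+g_j^T(x_j-w)-\beta_jd_{j-1}^Ts_{j-1}.\tag{2.9}$$

If $\phi_j(z)\ge0$, then (2.8) gives $V_{j+1}-V_j\le S^2G_j$. We may therefore assume that there is a last index $l\in[k,n)$ with $\phi_l(z)<0$. Since $V_{l+1}-V_l\le S\sqrt h$, it remains to bound $V_l-V_k$.

Set $\xi=Bh/\Delta$ and $w=x_l+\xi(z-x_l)$. Convexity gives $f(w)\le f_l-Bh$. For $k<j\le l$, convexity, (2.4) and (2.2) give

$$g_j^T(x_j-w)\ge f_j-f_l+Bh\ge(B-2\gamma)h\ge\beta_jd_{j-1}^Ts_{j-1}.$$

By (2.9), $\phi_j(w)\ge\beta_j\phi_{j-1}(w)$. Now $\phi_l(w)=\xi\phi_l(z)<0$ and $\beta_j\ge0$, so backward induction gives $\phi_j(w)<0$ for all $k\le j\le l$.

By (2.8), $\|x_k-w\|\le\|x_l-w\|=\xi\|x_l-z\|$. Hence $\|x_k-z\|\ge(1-2\xi)\|x_l-z\|$, and

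$$V_l-V_k\le-\log(1-2\xi)\le4\xi.$$

This proves (2.7). □

We must also bound the number of large gradients that interrupt such stretches. Inequality (2.5) is a one-sided weight condition, and the following is the self-improvement argument familiar from Muckenhoupt (1972) and Gehring (1973).

**Lemma 2.3** *Let Assumption A hold, and suppose that $k_0\le k<n$, $G_k\le h_0$ and $h\ge2h_0>0$. Let $H(u)$ be the number of $j\in[k,n)$ with $G_j>u$. Then*

$$hH(h)\le2\left(\frac{2h_0}{h}\right)^{1/(2A)}\sum_{j=k}^{n-1}G_j.$$

*Proof* Let $u\ge h_0$. Each maximal run of indices in $[k,n)$ with $G_j>u$ is preceded by an index with $G_j\le u$. By (2.5), the sum of $G_j$ over a run of length $l$ is at most $A(l+1)u\le2Alu$. Thus

$$T(u)=\sum_{j=k}^{n-1}\max\{G_j-u,0\}$$

satisfies $T(u)\le2AuH(u)=-2AuT'(u)$, except at finitely many points. Hence $u^{1/(2A)}T(u)$ is nonincreasing for $u\ge h_0$. The result follows from $hH(h)\le2T(h/2)$ and $T(h_0)\le\sum_{j=k}^{n-1}G_j$. □

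**Theorem 2.2** *Let Assumption A hold and let $b=0$. Then*

$$\|x_k-x^*\|\le C,\qquad f(x_k)-f(x^*)\le\frac{C}{k+1},$$

*and $\{x_k\}$ converges weakly to a minimizer. The same holds for (1.2), (1.4) and (1.5) with any nonnegative parameters satisfying (2.1).*

*Proof* Let $n_i$ be the first index $k\ge k_0$ with $\Delta_k\le2^{-i}$. It exists by Theorem 2.1. Put

$$\Delta=2^{-i-1},\qquad h_0=\Delta^{3/2},\qquad h=\Delta^{5/4}.$$

There is a constant $i_0\ge0$ such that $Bh\le\Delta/4$ and $h\ge2h_0$ for $i\ge i_0$. Fix such an $i$. We have $\Delta_j>\Delta$ for $n_i\le j<n_{i+1}$, and (2.4) gives

$$\sum_{j\ge n_i}G_j\le(1/\gamma+4L)\Delta_{n_i}\le C\Delta.\tag{2.10}$$

Let $n_i\le k\le n\le n_{i+1}$. Let $k_1$ be the first index in $[k,n)$ with $G_{k_1}\le h_0$, and put $k_1=n$ if there is none. Let $H$ be the number of $j\in[k_1,n)$ with $G_j>h$. Lemma 2.3 and (2.10) give $Hh/\Delta\le C\Delta^{1/(8A)}$.

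These $H$ steps, and the steps in $[k,k_1)$, all have $G_j>h_0$. Their total length is at most

$$\frac{S}{\sqrt{h_0}}\sum_{j\ge n_i}G_j\le C\Delta^{1/4}.$$

The remaining steps form at most $H+1$ stretches to which Lemma 2.2 applies. Since $\sqrt h\le h/\Delta=\Delta^{1/4}$, we obtain

$$V_n-V_k\le C\Delta^{1/4}+C(H+1)h/\Delta+C\Delta\le C\,2^{-i/(8A)}.\tag{2.11}$$

The right side is summable in $i$.

Take $z=x^*$. Theorem 2.1 bounds $n_{i_0}$ by a constant, so (2.6) and (2.11) give $R_k\le C$ for all $k$. Then (2.3) gives $\Delta_k-\Delta_{k+2}\ge c\Delta_k^2$ for $k\ge k_0$, which proves the rate.

For any minimizer $z$, (2.11) gives $\sup_{n\ge k}(V_n-V_k)\to0$ as $k\to\infty$. Hence $\|x_k-z\|$ converges. Every weak cluster point is a minimizer, by weak lower semicontinuity. These two facts imply weak convergence (Opial 1967). □

**Remark** The order $1/k$ is attained on a Huber function, as for steepest descent (Drori and Teboulle 2014). Take $x_0=1$ and $h=1/(2\tau N+2)$. Let $f(x)=x^2/2$ for $|x|\le h$ and $f(x)=h|x|-h^2/2$ otherwise. By induction, $x_k\ge1/2$ and $d_k=-h$ for $k\le N$. Thus $f(x_N)\ge h/4$.

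## 3 Worst-case examples

Fix $b\in(0,\infty]$ and $\theta\in(0,1/2]$. As in Powell (1984), we prescribe the run first and fit a function to it afterwards. We describe the run by a Gram matrix, as is done in performance estimation (Drori and Teboulle 2014; Taylor et al. 2017). Until Theorem 3.1, the symbols $x_k,g_k,d_k,f_k,\alpha_k,\beta_k$ denote prescribed data.

The run has two orthogonal components. The first follows the edges of a box away from the minimizer, with a small sideways oscillation. Its gradients contain a positive multiple of an outward normal to the box, which makes the path compatible with convexity. Negative parameters cancel the net motion that this normal would cause. The second component supplies the inner products that make the PRP formula return the required parameters.

### 3.1 Parameters and inner products

Put $P=16/t$. Let $Q\in(0,b]$ satisfy $4Q(1+2P)\le1$; it will be decreased in Lemma 3.2. Define

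$$\omega_k=(1+Q\lfloor k/2\rfloor)^{-(1+\theta)/2}.$$

Set $\beta_0=0$ and $G_0=D_0=1$. For $k\ge1$, set

$$(\beta_k,G_k)=\begin{cases}(P,\ P\omega_k^2),&k\text{ odd},\\(-Q,\ \omega_k^2),&k\text{ even},\end{cases}\qquad D_k=G_k+\beta_k^2D_{k-1}.$$

Let $\Gamma$ be the symmetric infinite matrix with $\Gamma_{kl}=0$ for $|k-l|>3$ and with the following entries. Entries with a negative index are omitted.

| | $\Gamma_{kk}$ | $\Gamma_{k,k-1}$ | $\Gamma_{k,k-2}$ | $\Gamma_{k,k-3}$ |
|---|---|---|---|---|
| $k$ even | $D_k$ | $G_k$ | $-(G_k+QD_{k-1})/P$ | $0$ |
| $k$ odd | $G_k$ | $0$ | $\omega_k^2$ | $-\omega_k^2/P$ |

To any sequence of vectors $u_k$ we associate

$$d_k=\begin{cases}u_k,&k\text{ even},\\u_k+Pu_{k-1},&k\text{ odd},\end{cases}\qquad g_k=-d_k+\beta_kd_{k-1},\tag{3.1}$$

with $d_{-1}=0$. Note that $g_k=-u_k$ for odd $k$.

**Lemma 3.1** *Suppose that $u_k^Tu_l=\Gamma_{kl}$ whenever $|k-l|\le3$. Then $\|g_k\|^2=G_k$ and $\|d_k\|^2=D_k$. Moreover, for $k\ge1$,*

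$$g_k^Td_{k-1}=0,\qquad \frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}=\beta_k,$$

*and $g_k^Td_{k-2}=0$ for odd $k\ge3$.*

*Proof* The norms at $k=0$ are immediate.

*Case i* Let $k$ be odd. Then $\|g_k\|^2=G_k$, $g_k^Td_{k-1}=-\Gamma_{k,k-1}=0$ and $\|d_k\|^2=G_k+P^2D_{k-1}=D_k$. For $k\ge3$,

$$g_k^Td_{k-2}=-\Gamma_{k,k-2}-P\Gamma_{k,k-3}=0.$$

Thus $g_k^Tg_{k-1}=0$, and the quotient is $G_k/G_{k-1}=P$.

*Case ii* Let $k\ge2$ be even. Then $\|d_k\|^2=D_k$ and

$$d_k^Td_{k-1}=\Gamma_{k,k-1}+P\Gamma_{k,k-2}=-QD_{k-1}.$$

Hence $g_k^Td_{k-1}=0$ and $\|g_k\|^2=D_k-Q^2D_{k-1}=G_k$. Finally,

$$g_k^Tg_{k-1}=(d_k+Qd_{k-1})^Tu_{k-1}=G_k+QG_{k-1},$$

so the quotient is $-Q$. □

For a number $a\in(0,1]$, the step sizes will satisfy

$$\alpha_k\in(ta,\ a]\quad(k\text{ even}),\qquad \alpha_k\in(t^2Qa/2,\ tQa/2]\quad(k\text{ odd}).\tag{3.2}$$

Call an ordered pair $(k,j)$ *exceptional* if $j=k-1$, or if $k$ is odd and $j=k-2$.

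**Lemma 3.2** *Let $Q$ be sufficiently small in terms of $t$. Let $\Gamma'$ be symmetric, with $\Gamma'_{kl}=0$ for $|k-l|>3$ and $|\Gamma'_{kl}-\Gamma_{kl}|\le Q\omega_k\omega_l$. Then $\Gamma'$ is the Gram matrix of vectors $u'_k\in\ell^2$.*

*Define $d'_k,g'_k$ by (3.1), assume (3.2), and put $x'_k=\sum_{l<k}\alpha_ld'_l$. There is $c_0>0$, depending only on $t$ and $Q$, such that*

$$\Bigl\|\sum_l\xi_ld'_l\Bigr\|^2\ge c_0\sum_l\xi_l^2\omega_l^2\tag{3.3}$$

*for all finite sums, and*

$$g_k'^T(x'_j-x'_k)\le-c_0a\omega_k^2\tag{3.4}$$

*for all nonexceptional pairs with $j\ne k$.*

*Proof* In this proof the constants in $O(\cdot)$ depend only on $t$. We have $1\le\omega_{k-1}/\omega_k\le1+Q$. For even $k\ge2$,

$$D_k=\omega_k^2+Q^2(P\omega_{k-2}^2+P^2D_{k-2}).$$

Induction gives $D_k/\omega_k^2=1+O(Q)$ for even $k$ and $D_k/\omega_k^2=P+P^2+O(Q)$ for odd $k$. Up to $O(Q)$, the entries $\Gamma'_{k,k-l}/\omega_k^2$ for $l=0,1,2,3$ are therefore

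$$(1,\ 1,\ -1/P,\ 0)\quad(k\text{ even}),\qquad (P,\ 0,\ 1,\ -1/P)\quad(k\text{ odd}).\tag{3.5}$$

The matrix $(\Gamma'_{kl}/\sqrt{G_kG_l})$ has diagonal entries $1+O(Q)$. In each row, the absolute values of its other entries sum to at most

$$P^{-1/2}+2P^{-1}+P^{-3/2}+O(Q)\le25/64+O(Q).$$

For small $Q$ it defines an operator between $\frac12I$ and $\frac32I$. Take $u'_k$ to be $\sqrt{G_k}$ times the $k$-th column of its square root. Then

$$\Bigl\|\sum_l\xi_ld'_l\Bigr\|^2\ge\frac12\sum_{l\text{ even}}\omega_l^2\bigl[(\xi_l+P\xi_{l+1})^2+P\xi_{l+1}^2\bigr],$$

which proves (3.3).

The products $g_k'^Td'_l$ are $O(\omega_k^2)$ and vanish for $|k-l|>5$. By (3.2), the odd indices $l$ contribute $O(Q)a\omega_k^2$ to any sum of the terms $\alpha_lg_k'^Td'_l$.

For even $l$, we have $g_k'^Td'_l=-\Gamma'_{kl}+O(Q)\omega_k^2$. By (3.5), the values of $g_k'^Td'_l/\omega_k^2$, up to $O(Q)$, are as follows.

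- For even $k$: $-1$ at $l=k$, $1/P$ at $l=k\pm2$, and $0$ elsewhere.
- For odd $k$: $-1$ at $l=k+1$, $1/P$ at $l=k-3$, and $0$ elsewhere.

If $k$ is even and $j>k$, or $k$ is odd and $j\ge k+2$, the left side of (3.4) is at most $(-t+1/P+O(Q))a\omega_k^2$. If $j<k$ and the pair is nonexceptional, it is at most $(-t/P+O(Q))a\omega_k^2$. In the remaining case, $k$ is odd and $j=k+1$, and it equals $-(P+O(Q))\alpha_k\omega_k^2$. This proves (3.4). □

### 3.2 A path leading away from the minimizer

Fix $Q$ as above. From now on, $C$, $c$ and the constants in $\asymp$ depend only on $b,\tau,\mu,\delta,t,\eta$. In particular, they do not depend on $\theta$.

We choose three small numbers in the order

$$\epsilon\le\tfrac14,\qquad \kappa=c_1\epsilon\theta,\qquad a=c_2\kappa^2,\tag{3.6}$$

where $\epsilon,c_1,c_2\in(0,1)$ are sufficiently small constants. In the estimates used to choose them, the dependence on $\epsilon,\kappa,a$ is displayed explicitly.

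Put $\sigma_k=\min\{\tau,\mu G_k/D_k\}$. These numbers are bounded below by a positive constant, so we can require $a\le\inf_k\sigma_k$. Each interval in (3.2) then contains exactly one number $\sigma_kt^j$ with $j\ge0$. Let $\alpha_k$ be that number.

Define

$$p_k=\kappa(k+1)^{-(1+\theta)/2},\qquad v_0=p_0,\qquad v_k=p_k+\beta_kv_{k-1},$$

$$\lambda_k=\alpha_kv_k,\qquad f_k=\sum_{l\ge k}p_l\lambda_l.$$

Since $p_{k-1}\le2p_k$ and $4Q(1+2P)\le1$, induction gives

$$p_k/2\le v_k\le p_k\quad(k\text{ even}),\qquad p_k\le v_k\le(1+2P)p_k\quad(k\text{ odd}).$$

Also $p_k\asymp\kappa\omega_k$. Thus, for small $c_2$,

$$f_k-f_{k+1}\ge\tfrac12\alpha_kp_k^2\ge\delta\alpha_k^2G_k.\tag{3.7}$$

Divide the indices into the stages

$$I_1=\{0,1,2\},\qquad I_i=\{2^i-1,\dots,2^{i+1}-2\}\quad(i\ge2),$$

and write $i(k)$ for the stage containing $k$. Put $r_i=2^{-i(1+\theta)/2}$, $\Lambda_0=1/2$ and $\Lambda_i=\sum_{k\in I_i}\lambda_k$. For $k\in I_i$,

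$$\omega_k\asymp r_i,\qquad \lambda_k\asymp a\kappa r_i,\qquad \Lambda_i\asymp a\kappa2^ir_i,\qquad f_k\asymp\frac{a\kappa^2}{\theta}(k+1)^{-\theta}.\tag{3.8}$$

Let $e_0,e_1,\dots$ be the standard basis of a second copy of $\ell^2$, and define

$$X_0=\Lambda_0e_0,\qquad X_{k+1}=X_k+\lambda_ke_{i(k)}.$$

These points lie on edges of the box $\prod_i[0,\Lambda_i]$. We add an index $*$, with $X_*=0$ and $f_*=0$.

To define the oscillation, put $M_i=\epsilon ar_i(e_{i-1}-e_{i+1})$ and

$$\zeta_0=M_1,\qquad \zeta_k=0\quad(k\text{ odd}),\qquad \zeta_k=-M_{i(k)}\quad(k\ge2\text{ even}).$$

Set $\bar x_k=X_k+\zeta_k$, $\bar d_k=(\bar x_{k+1}-\bar x_k)/\alpha_k$ and $\bar g_k=-\bar d_k+\beta_k\bar d_{k-1}$. For $k\in I_i$,

$$\bar d_k=\begin{cases}v_ke_i-M_i/\alpha_k,&k=0\text{ or }k\text{ odd},\\v_ke_i+M_i/\alpha_k,&k\ge2\text{ even}.\end{cases}\tag{3.9}$$

**Lemma 3.3** *Put $\bar E_{kj}=f_j-f_k-\bar g_k^T(X_j-X_k)$ for $k\ge0$. If $|i(j)-i(k)|\le1$, then*

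$$\bar E_{kj}\ge ca\kappa^2\omega_k^2\,\frac{|j-k|(|j-k|-1)}{k+1}.\tag{3.10}$$

*If $|i(j)-i(k)|\ge2$ or $j=*$, then*

$$\bar E_{kj}\ge f_j+f_k.\tag{3.11}$$

*Proof* Let $i=i(k)$ and $h_k=-p_ke_i+M_i/a$. We first show that

$$\bar g_k^T(X_j-X_k)\le h_k^T(X_j-X_k)\tag{3.12}$$

for every $j$, including $j=*$. At $X_k$, the coordinates with index less than $i$ are at their upper bounds in the box, and those with index greater than $i$ vanish. In particular, $M_i^T(X_j-X_k)\le0$.

Unless $k$ is the first index of a stage $i\ge2$, (3.9) gives $\bar g_k=-p_ke_i+\pi_kM_i$, where

$$\pi_0=\frac1{\alpha_0},\qquad \pi_1=\frac1{\alpha_1}-\frac P{\alpha_0},\qquad \pi_k=\begin{cases}Q/\alpha_{k-1}-1/\alpha_k,&k\ge2\text{ even},\\1/\alpha_k+P/\alpha_{k-1},&k\ge3\text{ odd}.\end{cases}$$

By (3.2) and $PQ\le1$, each coefficient is at least $1/a$. This proves (3.12) for these $k$. The even case is where the negative parameter is essential.

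If $k$ is the first index of a stage $i\ge2$, then $k$ is odd and

$$\bar g_k-h_k=-(v_k-p_k)e_i+Pv_{k-1}e_{i-1}+\Bigl(\frac1{\alpha_k}-\frac1a\Bigr)M_i+\frac P{\alpha_{k-1}}M_{i-1}.$$

This is a nonnegative combination of $e_{i-2},e_{i-1},-e_i,-e_{i+1}$. The $i$-th coordinate of $X_k$ now vanishes, so (3.12) holds again.

*Case i* Let $|i(j)-i|\le1$. For small $c_1$ we have $p_k\le\epsilon r_i$, and hence

$$h_k^Te_{i-1}\ge h_k^Te_i=-p_k\ge h_k^Te_{i+1}.$$

By (3.12) and the definition of $f_k$,

$$\bar E_{kj}\ge\sum_{l=\min\{j,k\}}^{\max\{j,k\}-1}|p_l-p_k|\lambda_l.$$

In this range, $|p_l-p_k|\ge c\kappa\omega_k|l-k|/(k+1)$ and $\lambda_l\ge ca\kappa\omega_k$. This proves (3.10).

*Case ii* If $j=*$ or $i(j)\le i-2$, then

$$h_k^T(X_j-X_k)\le-\epsilon r_i\Lambda_{i-1}+p_k\Lambda_i.$$

If $i(j)\ge i+2$, then $h_k^T(X_j-X_k)\le-\epsilon r_i\Lambda_{i+1}$. By (3.8) and $\Lambda_0=1/2$,

$$\epsilon r_i\Lambda_{i\pm1}\ge c\epsilon a\kappa2^{-i\theta},\qquad 2f_k+p_k\Lambda_i\le Ca\kappa^2\theta^{-1}2^{-i\theta}.$$

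Since $\kappa=c_1\epsilon\theta$, a small $c_1$ gives $h_k^T(X_j-X_k)\le-2f_k$. This proves (3.11). □

### 3.3 The objective function

Let $\bar u_k=\bar d_k$ for even $k$ and $\bar u_k=\bar d_k-P\bar d_{k-1}$ for odd $k$. By (3.9) and $\kappa\le\epsilon$,

$$\|\bar u_k\|+\|\bar g_k\|\le C\epsilon\omega_k.\tag{3.13}$$

For small $\epsilon$, Lemma 3.2 applies to

$$\Gamma'_{kl}=\begin{cases}\Gamma_{kl}-\bar u_k^T\bar u_l,&|k-l|\le3,\\0,&\text{otherwise}.\end{cases}$$

In $\ell^2\oplus\ell^2$, define

$$u_k=(\bar u_k,u'_k),\quad x_k=(\bar x_k,x'_k),\quad d_k=(\bar d_k,d'_k),\quad g_k=(\bar g_k,g'_k),$$

and put $x_*=g_*=0$. These vectors satisfy (1.2), (3.1) and the hypothesis of Lemma 3.1. Moreover, $x_0=(e_0/2+M_1,0)$, so $\|x_0\|\le1$.

**Lemma 3.4** *Put $E_{kj}=f_j-f_k-g_k^T(x_j-x_k)$. There is a constant $c_3\in(0,1]$ such that, for every $N$ and all distinct $j,k\in\{*,0,\dots,N\}$, we have $E_{kj}>0$ and*

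$$E_{kj}\ge c_3\theta^4\left(\|g_j-g_k\|^2+\frac{\|x_j-x_k\|^2}{N+1}\right).\tag{3.14}$$

*Proof* By Lemma 3.1, $\|g_k\|\asymp\omega_k$ and $\|s_k\|\le C\omega_k$. Since $\theta\le1/2$, this gives $\|x_k\|\le C(k+1)^{(1-\theta)/2}$. Hence (3.8) implies

$$f_k\ge ca\kappa^2\left(\|g_k\|^2+\frac{\|x_k\|^2}{k+1}\right).\tag{3.15}$$

By (3.6), $a\kappa^2$ is a constant multiple of $\theta^4$.

*Case i* Let $(k,j)$ be exceptional. Lemma 3.1 gives $g_k^T(x_j-x_k)=0$, so $E_{kj}=f_j-f_k\ge ca\kappa^2\omega_j^2$. The bracket in (3.14) is at most $C\omega_j^2$.

*Case ii* Let $j,k\ge0$ be any other distinct pair. We have $\bar g_k^T\zeta_j=0$ unless $|i(j)-i(k)|\le3$. Thus (3.13) gives, for small $\epsilon$,

$$|\bar g_k^T\zeta_j|+|\bar g_k^T\zeta_k|\le C\epsilon^2a\omega_k^2\le\tfrac12c_0a\omega_k^2.$$

Together with (3.4), this yields

$$E_{kj}\ge\bar E_{kj}+\tfrac12c_0a\omega_k^2.\tag{3.16}$$

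If $|i(j)-i(k)|\le1$, then $\|g_j-g_k\|\le C\omega_k$ and $\|x_j-x_k\|\le C|j-k|\omega_k$. So (3.10) and (3.16) prove the claim. Otherwise, use (3.11), (3.15) and (3.16).

*Case iii* Let one index be $*$. We have $E_{*j}=f_j$, so by (3.15) it suffices to prove $E_{k*}\ge f_k$.

For $k\ge2$, the pair $(k,0)$ is nonexceptional and $x'_0=0$. The argument for (3.16) therefore gives $E_{k*}\ge\bar E_{k*}$. For $k=0,1$, the identity $g_1^Ts_0=0$ and the formula $\bar g_k=-p_ke_1+\pi_kM_1$ give

$$g_k^Tx_k=g_k^Tx_0=\bar g_k^T(X_0+M_1)\ge\bar g_k^TX_k.$$

Again $E_{k*}\ge\bar E_{k*}$. Now apply (3.11). □

**Theorem 3.1** *Fix the line search data and $b\in(0,\infty]$. There is $C\ge1$, depending only on $b,\tau,\mu,\delta,t,\eta$, such that the following hold for every $\theta\in(0,1/2]$, with $L=C\theta^{-4}$.*

*(i) There are a function on $\ell^2$ and an initial point satisfying Assumption A for which the Algorithm gives, for every $k\ge0$,*

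$$f(x_k)-f(x^*)\ge\frac{\theta^3}{C}(k+1)^{-\theta},\qquad \|x_k-x^*\|\ge\frac{\theta^3}{C}(k+1)^{(1-\theta)/2}.\tag{3.17}$$

*(ii) For every $N\ge1$, there are a $C^\infty$ function on $\Re^{N+2}$ and an initial point satisfying Assumption A such that*

$$\frac{\theta^4}{C(N+1)}I\preceq\nabla^2f(x)\preceq LI\quad\text{for all }x,$$

*and (3.17) holds for $0\le k\le N$.*

*Every step in (i), and each of the first $N$ steps in (ii), decreases $f$ and minimizes it along the whole search line.*

*Proof* Put $\chi=c_3\theta^4$. For (i), use all the indices, identify $\ell^2\oplus\ell^2$ with $\ell^2$, and put $m=0$. For (ii), use the indices $*,0,\dots,N$, put $m=\chi/(N+1)$, and work in an $(N+2)$-dimensional subspace containing $x_0,d_0,\dots,d_N$.

*Interpolation.* We use the smooth convex interpolation condition of Taylor et al. (2017); see Azagra and Mudarra (2017) for Hilbert spaces. We give the construction because its local form is needed below.

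Put $\hat f_k=f_k-\frac m2\|x_k\|^2$, $\hat g_k=g_k-mx_k$ and $L_1=4/\chi$. The points $x_k$ are distinct, since $E_{kj}+E_{jk}=(g_j-g_k)^T(x_j-x_k)>0$. By Lemma 3.4 and $m,\chi\le1$, for $j\ne k$,

$$\hat f_j-\hat f_k-\hat g_k^T(x_j-x_k)=E_{kj}-\frac m2\|x_j-x_k\|^2>\frac{\|\hat g_j-\hat g_k\|^2}{2L_1}.\tag{3.18}$$

Define

$$\Phi(w)=\sup_k\Bigl\{\hat f_k+\hat g_k^T(w-x_k)+\frac{\|\hat g_k\|^2}{2L_1}\Bigr\},\qquad F(x)=\min_w\Bigl\{\Phi(w)+\frac{L_1}2\|x-w\|^2\Bigr\}.$$

By (3.18), at $w_j=x_j-\hat g_j/L_1$ the $j$-th affine function is larger than each of the others. Thus $\Phi$ is proper, closed and convex, and $\hat g_j\in\partial\Phi(w_j)$. Its Moreau envelope $F$ is convex, has an $L_1$-Lipschitz gradient, and satisfies $F(x_j)=\hat f_j$ and $\nabla F(x_j)=\hat g_j$. When the index set is finite, $\Phi$ is affine near $w_j$, so $F$ is affine near $x_j$.

*Rejection of larger steps.* Let $K$ be the closed convex hull of the points used, including $x_*=0$. Set

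$$f(x)=F(x)+\frac m2\|x\|^2+\frac{L_2}2\operatorname{dist}(x,K)^2.$$

This convex function has the prescribed values and gradients. In particular, $x^*=0$ is a minimizer and $f(x^*)=0$.

Consider a trial point $w=x_k+\alpha d_k$ with $\alpha\ge\alpha_k/t$, where $k<N$ in (ii). Any convex combination of the points used has second component $\sum_l\xi_l\alpha_ld'_l$ with $0\le\xi_l\le1$. Therefore (3.3) gives

$$\operatorname{dist}(w,K)^2\ge c_0(\alpha-\alpha_k)^2\omega_k^2\ge ca^2\omega_k^2.$$

Since $g_{k+1}^Td_k=0$, the convex function $F+\frac m2\|\cdot\|^2$ is at least $f_{k+1}$ on the search line. Also $f_k-f_{k+1}+\eta G_k\le C\omega_k^2$. Taking $L_2$ to be a large constant multiple of $a^{-2}$, we obtain

$$f(w)>f_k+\eta G_k.\tag{3.19}$$

The gradient of $f$ is Lipschitz with constant $L_1+m+L_2\le C\theta^{-4}$.

*Smoothing in (ii).* Replace $K$ by its closed $\nu$-neighbourhood. The function $F+\frac{L_2}2\operatorname{dist}(\cdot,K)^2$ is then affine near every prescribed point. Convolve it with a smooth even probability density of sufficiently small support, and add $\frac m2\|x\|^2$.

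The prescribed values and gradients are unchanged, and the Hessian lies between $mI$ and $(L_1+m+L_2)I$. Only finitely many trial points occur in the first $N$ steps. So the strict inequalities (3.19) persist at those points when $\nu$ and the support are small enough.

*The run.* Suppose that the Algorithm has produced the prescribed $x_k$ and $d_k$. By Lemma 3.1, its first trial step is the prescribed $\sigma_k$. It rejects all trial steps larger than $\alpha_k$ by (3.19), and accepts $\alpha_k$ by (3.7).

Since $g_{k+1}^Ts_k=0$, this step is an exact line minimization and the correction in (1.3) vanishes. By Lemma 3.1, the next parameter is $P$ or $-Q$. The truncation leaves it unchanged because $Q\le b$. By induction, the Algorithm follows the prescribed run.

The first bound in (3.17) follows from (3.6) and (3.8). The second follows from $\|x_k-x^*\|\ge f_k/\|g_k\|$ and $\|g_k\|\le C(k+1)^{-(1+\theta)/2}$. □

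**Corollary 3.1** *Fix the line search data and $b\in[0,\infty]$. Let $W_b(L,N)$ be the supremum of $f(x_N)-f(x^*)$ over all finite dimensions and all problems satisfying Assumption A. The following are equivalent.*

*(i) $b=0$.*

*(ii) $W_b(L,N)=O(1/N)$ for every fixed $L\ge1$.*

*(iii) There is one exponent $\vartheta>0$ such that $W_b(L,N)=O(N^{-\vartheta})$ for every fixed $L\ge1$.*

*Proof* Theorem 2.2 shows that (i) implies (ii), which implies (iii). If $b>0$, Theorem 3.1(ii) with $\theta<\vartheta$ contradicts (iii). □

The functions in Theorem 3.1(ii) satisfy all the hypotheses of the R-linear convergence theorem of Yuan et al. (2021). They determine how the constant in that theorem can depend on the modulus of convexity.

**Corollary 3.2** *Fix the line search data and $b\in(0,\infty]$. For $m$-strongly convex functions satisfying Assumption A, the estimate $\|x_k-x^*\|\le A_3r^k$ holds for all $k$, with some $r\in(0,1)$ and $A_3=C_Lm^{-1/2}$. Here $C_L$ is independent of $m$ and the dimension. For every $q<1/2$, there is an $L$ for which this statement is false with $m^{-q}$ in place of $m^{-1/2}$.*

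*Proof* Strong convexity gives $G_k\ge2m\Delta_k$. By (2.3), $\Delta_{k+2}\le r^4\Delta_k$ for $k\ge k_0$, where $r^4=\max\{1/2,1-2m\gamma\}$. Together with (2.6) and $R_k^2\le2\Delta_k/m$, this proves the estimate.

For the converse, choose $\theta\in(0,1/2]$ with $(1-\theta)/2>q$. In Theorem 3.1(ii), $L$ does not depend on $N$, while $m$ is a fixed multiple of $1/(N+1)$. Any admissible $A_3$ is at least $\|x_N-x^*\|$, and hence at least a fixed multiple of $m^{-(1-\theta)/2}$. Let $N\to\infty$. □

**Remark** In the examples, $d_{k-1}^Ty_{k-1}=-d_{k-1}^Tg_{k-1}=\|g_{k-1}\|^2$ and $|\beta_k|\le\|g_k\|^2/\|g_{k-1}\|^2$. Under the same line search, the same runs are therefore produced by the Hestenes–Stiefel and Liu–Storey formulas. They are also produced by the hybrid of Gilbert and Nocedal (1992), which restricts $|\beta_k|$ to at most the Fletcher–Reeves value.

## 4 Conclusion

The non-descent line search makes truncation unnecessary for driving the gradient to zero, but truncation still decides the dimension-free rate on smooth convex functions. Truncation at zero gives the order $1/k$ for every Lipschitz constant. Truncation at any fixed negative level allows arbitrarily small exponents as the Lipschitz constant grows.

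The finite-dimensional examples use a dimension that grows with the number of steps, and $L$ depends on $b$ and $\theta$. We have not determined the best exponent for a given pair $(L,b)$, the worst case in a fixed dimension, or the effect of truncation levels that tend to zero during the run.
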